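\documentclass[12pt]{article}
\usepackage{enumerate}
\usepackage{amsmath,amssymb}

\def\H{\mathcal{H}}
\def\S{\mathfrak{S}}
\def\F{\mathfrak{F}}
\def\T{\mathfrak{T}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\id}{\mathrm{Id}}
\newcommand{\Dc}{\Delta^{\!\mathrm{c}}}

\newcounter{lemma} \newcounter{theorem} \newcounter{prop} \newcounter{corol}
\newenvironment{lemma}{\par\medskip\refstepcounter{lemma}\textbf{Lemma \thelemma.}\ \itshape}{\par\medskip}
\newenvironment{theorem}{\par\medskip\refstepcounter{theorem}\textbf{Theorem \thetheorem.}\ \itshape}{\par\medskip}
\newenvironment{proposition}{\par\medskip\refstepcounter{prop}\textbf{Proposition \theprop.}\ \itshape}{\par\medskip}
\newenvironment{corollary}{\par\medskip\refstepcounter{corol}\textbf{Corollary \thecorol.}\ \itshape}{\par\medskip}

\begin{document}

\title{A short proof of Shirokov's theorem on the loss of quantum conditional mutual information}
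\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Local channels cannot increase the quantum conditional mutual information (QCMI). For systems with separable Hilbert spaces, Shirokov proved that the resulting loss is jointly lower semicontinuous in the state and the channels (with the strong convergence) on the set where the output QCMI is finite. His theorem also contains two statements about a channel acting on the conditioning system.\smallskip

We give a short proof of the whole theorem and of its multipartite version. It rests on one observation: a linear combination of marginal entropies that is nonnegative in all finite dimensions has a lower semicontinuous extension to all states, and this extension is additive in the combination. We use neither the known properties of the infinite-dimensional QCMI nor converging Stinespring dilations.\smallskip

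For a channel on the conditioning system the argument gives continuity, and not only lower semicontinuity, of the change of QCMI on any set of states where the QCMI is finite and the entropy of the conditioning system is finite and continuous.
\end{abstract}

\tableofcontents

\section{Introduction}

The quantum conditional mutual information (QCMI) measures the correlation between systems $A$ and $B$ in the presence of a third system $C$. For a finite-dimensional state it equals
\begin{equation}\label{cmi}
I(A\!:\!B|C)_{\rho}=H(\rho_{AC})+H(\rho_{BC})-H(\rho_{ABC})-H(\rho_{C}).
\end{equation}
In infinite dimensions all four terms may be infinite. Shirokov \cite{CMI} extended QCMI to all states by the formula
\begin{equation}\label{cmi-e}
I(A\!:\!B|C)_{\rho}=\sup_{P}\left[\,I(A\!:\!BC)_{P\rho P}-I(A\!:\!C)_{P\rho P}\,\right],
\end{equation}
in which $P$ runs over the finite rank projectors on $A$ and the mutual informations are defined through the relative entropy. We take (\ref{cmi-e}) as the definition.

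The main theorem of \cite{LSC} (Theorem 2 there) describes how this quantity changes under local channels. Its first part says that the loss
$$
I(A\!:\!B|C)_{\rho}-I(A'\!:\!B'|C)_{\Phi_A\otimes\Phi_B\otimes\id_C(\rho)}
$$
is lower semicontinuous in $(\rho,\Phi_A,\Phi_B)$ on the set where the second term is finite. The other two parts concern a channel on $C$ and states with finite QCMI. They say that the change of QCMI is lower semicontinuous if $H(\rho_C)$ is continuous, and that it is continuous if the Choi ranks of the channels are bounded.

The proof in \cite{LSC} relies on three earlier theorems. The first gives the lower semicontinuity of (\ref{cmi-e}) together with its approximation properties \cite{CMI}. The second is a continuity condition for the mutual information \cite{CMI}. The third provides strongly converging Stinespring isometries for a strongly converging sequence of channels \cite{CSR}. The necessary chain rules are then carried over to infinite dimensions by further approximation. Later Shirokov proved the lower semicontinuity of the loss of the relative entropy \cite{RED}, using the same dilation theorem and special double sequences of projectors. That result applies to QCMI directly only when the subtracted mutual information is finite.

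In this paper we derive the theorem from finite-dimensional strong subadditivity without any of these results. Let $F$ be a linear combination of marginal entropies that is nonnegative in finite dimensions. A local projective measurement splits every marginal entropy into the contributions of the outcomes, up to an error bounded by the entropy of the outcome. Since $F\geq0$, the contribution of an unlikely outcome can be dropped, however large it is. So a truncation can increase $F$ only by a small amount, which does not depend on the dimensions. It follows that the truncated values of $F$ converge at every state and that their limit is a supremum of continuous functions (Proposition \ref{ext} in Section 3).

It remains to find suitable combinations $F$, which is done in Section 4. We purify $\rho$ by a system $R$ and apply the channel to the purification. The loss caused by $\Phi_A$ is then the nonnegative combination $H(B|R)+H(B|A'C)$, taken at a state that depends continuously on $(\rho,\Phi_A)$. Both statements about a channel on $C$ come in the same way from one further inequality. In Section 5 we recover the continuity conditions for QCMI as corollaries.

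Several ingredients are borrowed. Extending entropic combinations as limits of truncated values, and the additivity of such extensions, belong to the notion of a faithful extension in \cite[Section 3]{CMI}. A supremum over truncations gives lower semicontinuous extensions of entanglement monotones in \cite[Section 3]{SE}, where exact monotonicity under local operations is essential. The approximate affinity of entropic combinations underlies the Alicki--Fannes--Winter method \cite{AF,Win}, and related truncation estimates are used under energy constraints in \cite{Win,SE}. The duality of QCMI is taken from \cite{DY}, and the chain rule in the proof of Lemma \ref{ineq} is the one used for the same purpose in \cite{LSC}. What we add is the observation, which we have not seen elsewhere, that nonnegativity alone suffices for the extension, and its application to the output of a purification.

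\section{Preliminaries}

All Hilbert spaces are separable and all logarithms are natural. We write $\S(\H)$ for the set of states on $\H$ and $\T_1(\H)$ for the set of positive operators with trace at most $1$. Both sets carry the trace norm. A function $f$ on states is extended to positive operators by $f(\rho)=[\Tr\rho]f(\rho/\Tr\rho)$ and $f(0)=0$. Continuous functions are understood to be finite. Unit operators and identity channels in tensor products are omitted.\smallskip

The \emph{von Neumann entropy} of a state is $H(\rho)=-\Tr\rho\log\rho\in[0,+\infty]$. It is lower semicontinuous, and for positive operators with traces $a$ and $b$
\begin{equation}\label{mix}
H(\rho)+H(\sigma)\leq H(\rho+\sigma)\leq H(\rho)+H(\sigma)+2\sqrt{ab}.
\end{equation}
The left inequality is concavity. The right one is the standard bound on the entropy of a mixture \cite{Wehrl}, whose last term $a\log(1+b/a)+b\log(1+a/b)$ we have estimated using $\log(1+x)\leq\sqrt{x}$.\smallskip

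The \emph{relative entropy} $H(\rho\|\sigma)$ of two states is nonnegative, jointly lower semicontinuous and nonincreasing under channels \cite{Lind,Wehrl}. The \emph{mutual information} of a state is $I(X\!:\!Y)_\rho=H(\rho_{XY}\|\rho_X\otimes\rho_Y)$. The relative entropy is needed only to match our construction with definition (\ref{cmi-e}).\smallskip

We write $H(X)_\rho=H(\rho_X)$ and $H(X|Y)=H(XY)-H(Y)$. The following standard facts \cite{LR,Wilde} are quoted \emph{for finite-dimensional systems only}:
\begin{enumerate}[1)]
\item strong subadditivity $I(X\!:\!Y|Z)\geq0$, and its equivalent form $H(X|Y)+H(X|Z)\geq0$, called weak monotonicity;
\item the chain rule $I(XX'\!:\!Y|Z)=I(X\!:\!Y|Z)+I(X'\!:\!Y|XZ)$, the monotonicity of $I(X\!:\!Y|Z)$ under channels on $X$, and the bound $I(X\!:\!Y)\leq2H(X)$;
\item complementary marginals of a pure state have equal entropies, so that every pure state of $ABCR$ satisfies the duality relation (cf.\ \cite{DY})
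\begin{equation}\label{dual}
I(A\!:\!B|C)=H(B|C)+H(B|R)=I(A\!:\!B|R).
\end{equation}
\end{enumerate}

The set $\F(X,X')$ of channels from $X$ to $X'$ carries the \emph{strong convergence topology}, in which $\Phi\to\Phi_0$ means that $\Phi(\rho)\to\Phi_0(\rho)$ for every state $\rho$. Its subset $\F_k(X,X')$ consists of the channels of Choi rank at most $k$, that is, those having a representation with at most $k$ Kraus operators.\smallskip

Fix an orthonormal basis $\{|i\rangle\}$ of a composite system $S$ and let $R$ be a copy of $S$. For a state $\rho$ of $S$ we denote by $\psi^\rho$ the pure state of $SR$ given by the vector $\sum_i\sqrt{\rho}\,|i\rangle\otimes|i\rangle$. It is a purification of $\rho$.

\begin{lemma}\label{cont}
For any subsystem $X$ of $S$ the state $\Phi(\psi^\rho)$, and hence its marginal $\Phi(\rho)$, depends continuously on $(\rho,\Phi)\in\S(\H_S)\times\F(X,X')$.
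\end{lemma}

\emph{Proof.} The map $\rho\mapsto\psi^\rho$ is continuous by the inequality $\|\sqrt{\rho}-\sqrt{\sigma}\|_2^2\leq\|\rho-\sigma\|_1$ of Powers and St{\o}rmer \cite{PS}. The maps $\Phi\otimes\id$ are trace norm contractions. They depend continuously on $\Phi$ at each product operator, and product operators span a dense subspace. So $\Phi\otimes\id(\varrho)$ is jointly continuous in $(\varrho,\Phi)$. $\square$

\section{Extended entropic forms and their properties}

\subsection{General construction}

Consider a system $S$ composed of parties $S_1,\ldots,S_r$. An \emph{entropic form} is an expression
$$
F=\sum_X c_XH(X),\qquad c_X\in\mathbb{R},
$$
where $X$ runs over the nonempty sets of parties. We call $F$ \emph{nonnegative} if $F(\rho)=\sum_Xc_XH(\rho_X)\geq0$ for all states of $r$ parties of arbitrary finite dimensions.

A \emph{truncation} is a projector $Q=P_1\otimes\cdots\otimes P_r$, where $P_i$ is a nonzero finite rank projector on $S_i$. The truncations are directed by inclusion of the ranges of their factors, and $\lim_Q$ denotes the limit along this directed set. We have $\lim_QQ\rho Q=\rho$ for every $\rho\in\T_1(\H_S)$. For fixed $Q$ the operator $Q\rho Q$ lives on a fixed finite-dimensional system, so $F(Q\rho Q)$ is well defined and continuous in $\rho$.

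\begin{proposition}\label{ext}
Let $F$ and $G$ be nonnegative entropic forms.\smallskip

\noindent\textup{A)} The limit $\widehat F(\rho)=\lim_QF(Q\rho Q)$ exists in $[0,+\infty]$ for every $\rho\in\T_1(\H_S)$, and the function $\widehat F$ is lower semicontinuous.\smallskip

\noindent\textup{B)} $\widehat{F+G}=\widehat F+\widehat G$. If $F=G$ on finite-dimensional pure states, then $\widehat F=\widehat G$ on all pure states.\smallskip

\noindent\textup{C)} If $F$ involves only the parties in a set $Y$, then $\widehat F(\rho)=\widehat F(\rho_Y)$, the right-hand side being computed in the system $Y$.
\end{proposition}

\emph{Proof.} A) Put $c=\sum_X|c_X|$. Let $\sigma$ be a positive operator with $\Tr\sigma\leq1$ on a finite-dimensional system, let $P$ be a projector on one party, and let $\bar P=I-P$. Every marginal of $\sigma$ is a sum of two positive operators:
$$
\sigma_X=\begin{cases}
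(P\sigma P)_X+(\bar P\sigma\bar P)_X&\text{if the party is not in }X,\\[2pt]
\sqrt{\sigma_X}P\sqrt{\sigma_X}+\sqrt{\sigma_X}\bar P\sqrt{\sigma_X}&\text{if the party is in }X.
\end{cases}
$$
In the second case the summands have the same nonzero eigenvalues as $P\sigma_XP=(P\sigma P)_X$ and $\bar P\sigma_X\bar P=(\bar P\sigma\bar P)_X$. So in both cases (\ref{mix}) gives
$$
0\leq H(X)_\sigma-H(X)_{P\sigma P}-H(X)_{\bar P\sigma\bar P}\leq2\sqrt{\Tr\bar P\sigma}.
$$
Summing with the coefficients $c_X$ and using $F(\bar P\sigma\bar P)\geq0$, we get
\begin{equation}\label{step}
F(\sigma)\geq F(P\sigma P)-2c\sqrt{\Tr\bar P\sigma}.
\end{equation}

Let $Q\leq Q'$ be truncations. Inside the range of $Q'$ we pass from $Q'\rho Q'$ to $Q\rho Q$ by applying the $r$ factors of $Q$ one at a time. The trace lost at each step is at most $\Tr(I-Q)\rho$. Hence (\ref{step}) yields
\begin{equation}\label{fQ}
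F(Q'\rho Q')\geq f_Q(\rho)\doteq F(Q\rho Q)-2rc\sqrt{\Tr(I-Q)\rho}.
\end{equation}
Since $\lim_Q\Tr(I-Q)\rho=0$, it follows that
$$
\liminf_{Q'}F(Q'\rho Q')\geq\sup_Qf_Q(\rho)\geq\limsup_QF(Q\rho Q).
$$
Thus the limit exists and $\widehat F=\sup_Qf_Q$. A supremum of continuous functions is lower semicontinuous.\smallskip

B) Limits in $[0,+\infty]$ are additive, and a truncated pure state is a multiple of a pure state.\smallskip

C) Write $Q=Q_Y\otimes Q_Z$, where $Z$ consists of the remaining parties. For fixed $Q_Y$ the marginal $(Q\rho Q)_Y$ tends to $Q_Y\rho_YQ_Y$ within a fixed finite-dimensional space, so $\lim_{Q_Z}F(Q\rho Q)=F(Q_Y\rho_YQ_Y)$. The double limit $\widehat F(\rho)$ exists by part A, and therefore equals the iterated limit $\widehat F(\rho_Y)$. $\square$\medskip

The correction term in (\ref{fQ}) cannot be omitted. The QCMI of the equal mixture of $|000\rangle$ and $|111\rangle$ is zero, but it becomes $\frac12\log2$ when $C$ is projected onto $(|0\rangle+|1\rangle)/\sqrt2$.

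\subsection{Entropy, mutual information and QCMI}

The forms $H(X)$, $I(X\!:\!Y)$ and $I(A\!:\!B|C)$ are nonnegative. We now check that their extensions are the usual quantities.

\begin{proposition}\label{ident}
Let $\rho\in\T_1(\H_S)$.\smallskip

\noindent\textup{A)} If $X$ and $Y$ are disjoint sets of parties, then $\widehat H(X)_\rho=H(\rho_X)$ and $\widehat I(X\!:\!Y)_\rho=I(X\!:\!Y)_\rho$.\smallskip

\noindent\textup{B)} If $A$ is a party and $B$, $C$ are disjoint sets of other parties, then $\widehat I(A\!:\!B|C)_\rho$ equals the QCMI of $\rho_{ABC}$ defined in \textup{(\ref{cmi-e})}.
\end{proposition}

\emph{Proof.} We may assume that $\rho$ is a state and, by Proposition \ref{ext}C, that $S$ contains only the parties involved in the form under consideration.\smallskip

A) If a lower semicontinuous function satisfies $f(Q\rho Q)\leq f(\rho)$ for all $Q$, then $\lim_Qf(Q\rho Q)=f(\rho)$. So it suffices to recall why this inequality holds for our two functions. For the entropy, apply the left inequality in (\ref{mix}) to $\rho=\sqrt\rho\,Q\sqrt\rho+\sqrt\rho\,(I-Q)\sqrt\rho$. For the mutual information, let $Q=Q_X\otimes Q_Y$ and $p=\Tr Q\rho>0$. Let $\tau$, $\alpha$ and $\beta$ be the states proportional to $Q\rho Q$, $Q_X\rho_XQ_X$ and $Q_Y\rho_YQ_Y$. Pinching both arguments of the relative entropy by $\{Q,I-Q\}$ and discarding nonnegative terms, we obtain
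$$
I(X\!:\!Y)_\rho\geq pH(\tau\|\alpha\otimes\beta)=p\left[I(X\!:\!Y)_\tau+H(\tau_X\|\alpha)+H(\tau_Y\|\beta)\right]\geq I(X\!:\!Y)_{Q\rho Q}.
$$

B) Let $P\neq0$ be a finite rank projector on $A$. Part A and Proposition \ref{ext}B give
$$
I(A\!:\!BC)_{P\rho P}=I(A\!:\!C)_{P\rho P}+\widehat I(A\!:\!B|C)_{P\rho P},\qquad I(A\!:\!C)_{P\rho P}\leq2\log\rank P.
$$
So the right-hand side of (\ref{cmi-e}) is $\sup_P\widehat I(A\!:\!B|C)_{P\rho P}$. By lower semicontinuity it is at least $\widehat I(A\!:\!B|C)_\rho$.

For the opposite inequality take a truncation $Q$ whose factor on $A$ dominates $P$. Apply the measurement $\{P,\bar P\}$ to the finite-dimensional operator $\sigma=Q\rho Q$, record the outcome in a classical register $J$, and call the result $\sigma'$. By facts 1 and 2 of Section 2,
$$
I(A\!:\!B|C)_\sigma\geq I(AJ\!:\!B|C)_{\sigma'}\geq I(A\!:\!B|CJ)_{\sigma'}=I(A\!:\!B|C)_{P\sigma P}+I(A\!:\!B|C)_{\bar P\sigma\bar P}.
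$$
Drop the last term and note that $P\sigma P=Q(P\rho P)Q$. The limit over $Q$ gives $\widehat I(A\!:\!B|C)_\rho\geq\widehat I(A\!:\!B|C)_{P\rho P}$. $\square$\medskip

From now on we omit the hats over $H$ and $I$. The two propositions show, in particular, that the function (\ref{cmi-e}) is lower semicontinuous and symmetric in $A$ and $B$.

The multipartite QCMI is defined in \cite{CMI,LSC} as the sum
\begin{equation}\label{multi}
I(A_1\!:\ldots:\!A_m|C)_\rho=\sum_{j=2}^mI(A_j\!:\!A_1\ldots A_{j-1}|C)_\rho.
\end{equation}
By the two propositions it is the extension of the form $\sum_jH(A_j|C)-H(A_1\ldots A_m|C)$. Hence it does not depend on the order of $A_1,\ldots,A_m$.

\section{The loss of QCMI under local channels}

\subsection{Tripartite system}

Following \cite{LSC}, for a state $\rho$ of $ABC$ and channels $\Phi_X\in\F(X,X')$ we put
\begin{align*}
\Delta(\rho,\Phi_A,\Phi_B)&\doteq I(A\!:\!B|C)_\rho-I(A'\!:\!B'|C)_{\Phi_A\otimes\Phi_B(\rho)},\\
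\Dc(\rho,\Phi_C)&\doteq I(A\!:\!B|C)_\rho-I(A\!:\!B|C')_{\Phi_C(\rho)}.
\end{align*}

\begin{theorem}\label{main}
\textup{A)} On the subset of $\,\S(\H_{ABC})\times\F(A,A')\times\F(B,B')$ where $I(A'\!:\!B'|C)_{\Phi_A\otimes\Phi_B(\rho)}$ is finite, $\Delta$ is a lower semicontinuous function with values in $[0,+\infty]$.\smallskip

\noindent\textup{B)} Let $H(\rho_C)$ be continuous on a set $\,\S_{\rm c}\subseteq\S(\H_{ABC})$. On the subset of $\,\S_{\rm c}\times\F(C,C')$ where $I(A\!:\!B|C)_\rho$ is finite, $\Dc$ is continuous and $|\Dc(\rho,\Phi_C)|\leq2H(\rho_C)$.\smallskip

\noindent\textup{C)} Let $k\in\mathbb{N}$. On the subset of $\,\S(\H_{ABC})\times\F_k(C,C')$ where $I(A\!:\!B|C)_\rho$ is finite, $\Dc$ is continuous and $|\Dc(\rho,\Phi_C)|\leq2\log k$.
\end{theorem}

Parts A and C are those of Theorem 2 in \cite{LSC}. Part B of that theorem asserts finiteness, lower semicontinuity and the bound $\Dc\geq-2H(\rho_C)$, all of which are contained in part B above.

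In terms of sequences, part A says that
$$
\liminf_{n\to+\infty}\Delta(\rho^n,\Phi_A^n,\Phi_B^n)\geq\Delta(\rho^0,\Phi_A^0,\Phi_B^0)
$$
whenever $\rho^n\to\rho^0$, $\Phi_A^n\to\Phi_A^0$ and $\Phi_B^n\to\Phi_B^0$ strongly, and the output QCMI is finite for all $n\geq0$. The input QCMI and the marginal entropies may be infinite. Parts B and C say that $\Dc(\rho^n,\Phi_C^n)\to\Dc(\rho^0,\Phi_C^0)$ for sequences converging within the sets described there.\medskip

\emph{Proof.} A) Let $\omega=\Phi_A(\psi^\rho)$, a state of $A'BCR$. The forms
$$
V=H(B|R)+H(B|C)\qquad\text{and}\qquad W=H(B|R)+H(B|A'C)
$$
are nonnegative by weak monotonicity, and $V=I(A'\!:\!B|C)+W$. Parts B and C of Proposition \ref{ext} give
\begin{equation}\label{loss}
I(A\!:\!B|C)_\rho=\widehat V(\psi^\rho)=\widehat V(\omega)=I(A'\!:\!B|C)_{\Phi_A(\rho)}+\widehat W(\omega).
\end{equation}
Here the first equality comes from (\ref{dual}), and the second holds because $\psi^\rho$ and $\omega$ have the same marginal on $BCR$.

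By Proposition \ref{ext}A and Lemma \ref{cont}, the nonnegative function $L_A(\rho,\Phi_A)\doteq\widehat W(\omega)$ is lower semicontinuous on the whole of $\S(\H_{ABC})\times\F(A,A')$. By the symmetry of QCMI, the same argument applies to the state $\Phi_A(\rho)$ and the channel $\Phi_B$, and produces a function $L_B$ with the same properties. Thus
\begin{equation}\label{loss2}
I(A\!:\!B|C)_\rho=I(A'\!:\!B'|C)_{\Phi_A\otimes\Phi_B(\rho)}+L_A(\rho,\Phi_A)+L_B(\Phi_A(\rho),\Phi_B)
\end{equation}
as an identity in $[0,+\infty]$. On its domain $\Delta$ is therefore the sum of the last two terms, both of which are nonnegative and lower semicontinuous.\smallskip

B, C) Now let $\omega=\Phi_C(\psi^\rho)$, a state of $ABC'R$. It has the same marginal on $ABR$ as $\psi^\rho$, so (\ref{dual}) and Proposition \ref{ext} give $I(A\!:\!B|C)_\rho=I(A\!:\!B|R)_\omega$.

Take $Z=ABR$ in part B and $Z=ABC'R$ in part C. In part B we have $H(\omega_Z)=H(\rho_C)$, since $\psi^\rho$ is pure. In part C the state $\omega_Z=\omega$ has rank at most $k$, so its entropy is at most $\log k$ and is a continuous function of its $k$ largest eigenvalues, which are continuous in $\omega$. In both parts, therefore, $H(\omega_Z)$ is a continuous function of $(\rho,\Phi_C)$ on the set in question.

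By Lemma \ref{ineq} below, the forms
$$
G_\pm=2H(Z)\pm\left[\,I(A\!:\!B|R)-I(A\!:\!B|C')\,\right]
$$
are nonnegative. Proposition \ref{ext} yields
\begin{align*}
\widehat G_+(\omega)+I(A\!:\!B|C')_{\Phi_C(\rho)}&=2H(\omega_Z)+I(A\!:\!B|C)_\rho,\\
\widehat G_-(\omega)+I(A\!:\!B|C)_\rho&=2H(\omega_Z)+I(A\!:\!B|C')_{\Phi_C(\rho)}.
\end{align*}
The right-hand side of the first identity is finite. Hence all terms of both identities are finite, and
\begin{equation}\label{two}
\Dc(\rho,\Phi_C)=\widehat G_+(\omega)-2H(\omega_Z)=2H(\omega_Z)-\widehat G_-(\omega).
\end{equation}
The functions $\widehat G_\pm(\omega)$ are nonnegative and lower semicontinuous in $(\rho,\Phi_C)$ by Proposition \ref{ext}A and Lemma \ref{cont}. So (\ref{two}) shows that $\Dc$ is both lower and upper semicontinuous and that $|\Dc|\leq2H(\omega_Z)$. $\square$

\begin{lemma}\label{ineq}
Every state of a finite-dimensional system $ABC'R$ satisfies
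$$
|I(A\!:\!B|R)-I(A\!:\!B|C')|\leq2\min\{H(ABR),H(ABC'R)\}.
$$
\end{lemma}

\emph{Proof.} Purify the state by a system $E$. Then $I(A\!:\!B|R)=I(A\!:\!B|C'E)$ by (\ref{dual}), and the two chain rule expansions of $I(AE\!:\!B|C')$ give
$$
I(A\!:\!B|C'E)-I(A\!:\!B|C')=I(E\!:\!B|AC')-I(E\!:\!B|C').
$$
Both terms on the right lie between $0$ and $I(E\!:\!AB|C')$. This last quantity is at most $I(EC'\!:\!AB)\leq2H(EC')=2H(ABR)$. It is also at most $I(E\!:\!ABC')\leq2H(E)=2H(ABC'R)$. $\square$

\subsection{Multipartite system}

For a state $\rho$ of $A_1\ldots A_mC$ let $\Delta(\rho,\Phi_{A_1},\ldots,\Phi_{A_m})$ be the value of the QCMI (\ref{multi}) at $\rho$ minus its value at $\Phi_{A_1}\otimes\cdots\otimes\Phi_{A_m}(\rho)$. Let $\Dc(\rho,\Phi_C)$ be its value at $\rho$ minus its value at $\Phi_C(\rho)$. The next result contains Theorem 3 of \cite{LSC}.

\begin{theorem}\label{main-m}
\textup{A)} On the subset of $\,\S(\H_{A_1\ldots A_mC})\times\prod_j\F(A_j,A_j')$ where the output QCMI is finite, $\Delta$ is a lower semicontinuous function with values in $[0,+\infty]$.\smallskip

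\noindent\textup{B)} Let $H(\rho_C)$ be continuous on a set $\,\S_{\rm c}\subseteq\S(\H_{A_1\ldots A_mC})$. On the subset of $\,\S_{\rm c}\times\F(C,C')$ where the input QCMI is finite, $\Dc$ is continuous and $|\Dc(\rho,\Phi_C)|\leq2(m-1)H(\rho_C)$.\smallskip

\noindent\textup{C)} Let $k\in\mathbb{N}$. On the subset of $\,\S(\H_{A_1\ldots A_mC})\times\F_k(C,C')$ where the input QCMI is finite, $\Dc$ is continuous and $|\Dc(\rho,\Phi_C)|\leq2(m-1)\log k$.
\end{theorem}

\emph{Proof.} A) A channel on $A_m$ affects only the last summand in (\ref{multi}). By (\ref{loss}), the QCMI before this channel equals the QCMI after it plus a nonnegative lower semicontinuous function of the state and the channel. By symmetry the same is true for every $A_j$. Applying the channels one after another, as in (\ref{loss2}), we write $\Delta$ as a sum of $m$ such functions.\smallskip

B, C) All summands in (\ref{multi}) are finite, so $\Dc$ is a sum of $m-1$ tripartite quantities. Each of them is given by (\ref{two}), with $\omega$ constructed from the marginal $\rho_{A_1\ldots A_jC}$. Both $\omega$ and $H(\omega_Z)$ are continuous in $(\rho,\Phi_C)$ on the set in question. Hence each of these quantities is continuous, with modulus at most $2H(\rho_C)$ in part B and at most $2\log k$ in part C. $\square$

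\section{Applications}

The continuity conditions that served as inputs in \cite{LSC}, and the preservation of convergence deduced there, follow from the same decompositions.

\begin{corollary}\label{app}
Let $\{\rho^n\}$ be a sequence of states converging to a state $\rho^0$.\smallskip

\noindent\textup{A)} If the entropic forms $F$ and $G-F$ are nonnegative and $\widehat G(\rho^n)\to\widehat G(\rho^0)<+\infty$, then $\widehat F(\rho^n)\to\widehat F(\rho^0)<+\infty$.\smallskip

\noindent\textup{B)} If $I(A\!:\!B|C)_{\rho^n}\to I(A\!:\!B|C)_{\rho^0}<+\infty$, and the channels $\Phi_A^n$ and $\Phi_B^n$ converge strongly to channels $\Phi_A^0$ and $\Phi_B^0$, then
$$
\lim_{n\to+\infty}I(A'\!:\!B'|C)_{\Phi_A^n\otimes\Phi_B^n(\rho^n)}=I(A'\!:\!B'|C)_{\Phi_A^0\otimes\Phi_B^0(\rho^0)}.
$$
\end{corollary}

\emph{Proof.} Let $f$ and $g$ be nonnegative lower semicontinuous functions, and let $x_n\to x_0$ with $(f+g)(x_n)\to(f+g)(x_0)<+\infty$. Then
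$$
\limsup_nf(x_n)\leq(f+g)(x_0)-\liminf_ng(x_n)\leq f(x_0),
$$
so $f(x_n)\to f(x_0)$. Apply this to $\widehat G=\widehat F+\widehat{G-F}$ for part A and to (\ref{loss2}) for part B. $\square$\medskip

Take $F=I(A\!:\!B|C)$ and $G=2H(X)$, where $X$ is one of $A$, $B$, $AC$ and $BC$. Then part A is the continuity condition for QCMI from \cite{CMI}, quoted as Corollary 1 in \cite{LSC}. Part B is the first assertion of Proposition 2 in \cite{LSC}.

\end{document}
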